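\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{An Elementary Proof of the Viscosity Characterization for Control Systems Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin, Meng and Tang that the value function of a recursive control problem driven by Teugels martingales is the unique continuous viscosity solution of linear growth of its Hamilton--Jacobi--Bellman (HJB) equation. As in their work, the L\'evy measure has an exponential moment, the control set is compact, the coefficients are deterministic, continuous and Lipschitz in the state variables, and the generator is affine in the martingale integrand and satisfies the usual jump condition. Test functions are understood to touch globally. The comparison principle is obtained by smoothing the subsolution, with the help of a linear equation whose coefficients do not depend on the space variable, and using the result to test the supersolution. Neither the Crandall--Ishii lemma nor the theorems of Alexandrov and Jensen behind it are used, and the L\'evy measure is not split into small and large jumps.
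\end{abstract}

\section{Introduction}

Dynamic programming describes the value function of a stochastic control problem by an HJB equation. The value function is seldom smooth, so the equation is read in the viscosity sense \cite{CIL}, and the description is complete only when a comparison principle is available.

For costs given by the backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP}, the dynamic programming principle (DPP) goes back to Peng's backward semigroups \cite{Peng}. Jumps were treated by Barles, Buckdahn and Pardoux \cite{BBP} and, with controls, by Li and Peng \cite{LP}. Nualart and Schoutens \cite{NS1,NS2} developed BSDEs driven by the Teugels martingales of a L\'evy process. In that setting Lin, Meng and Tang \cite{LMT} state that the value function is the unique viscosity solution of linear growth of a nonlocal HJB equation (Theorems 4.1 and 5.3 there).

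The difficult part is uniqueness. Following the pattern of \cite{BBP}, the argument of \cite{LMT} derives an auxiliary equation for the difference of a subsolution and a supersolution by a nonlocal Crandall--Ishii lemma \cite{JK,BI}. The recent work of Wu and Zhang \cite{WZ} uses the same tool. That lemma rests on Alexandrov's theorem and Jensen's lemma, and it is applied through a second definition of solution in which small and large jumps are separated.

We reprove the theorem of \cite{LMT} under its own hypotheses: an exponential moment, compact controls, continuous Lipschitz coefficients, and a generator affine in $z$ with the jump condition. Test functions touch globally, since otherwise the existence statement is false (Remark~\ref{rmk:global}). We make three simplifications.

First, we sum the Teugels series. For each control value, the drift, the diffusion, the jumps and all the Teugels terms combine into one linear functional, applied to the test function along one line.

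Second, we prove comparison by smoothing. A subsolution of a Bellman equation is a subsolution of each of its linear equations. Freeze the coefficients of one of them at a point. The frozen equation is solved by a convolution, and the definition of a subsolution lets us compare the sup-convolution of the subsolution with this classical solution. Convolutions commute, so the resulting inequality survives mollification. This produces an approximate subsolution that is smooth in space and can be used to test the supersolution. No semijets, matrix inequalities, almost everywhere derivatives or equation for the difference occur.

Third, one linearization identity supplies all the BSDE estimates and the viscosity property of the value function. It replaces the chain of auxiliary equations in \cite[Section 4]{LMT}. Only continuity in time and in the control is used.

Most ingredients are classical. Sup-convolutions were applied to second-order equations by Jensen, Lions and Souganidis \cite{JLS}, and composing a test function for a sup-convolution with an affine map is a device found in \cite{Cr}. Ishii \cite{Is} and \'Swi\k{e}ch \cite{Sw} combine such regularizations with mollification, working with almost everywhere second derivatives. Krylov \cite{Kr} obtains smooth subsolutions of Bellman equations by shaking the coefficients; see \cite{BJK} for the nonlocal case. Harvey and Lawson \cite{HL} pass from viscosity to distributional subsolutions by comparison with solutions of uniformly elliptic linear equations. These are the closest precedents of Lemma~\ref{lem:smooth}. The Crandall--Ishii lemma has also been avoided by comparing with regularized value functions \cite{CGRR,Qiu}, and by changing the state space and the test functions \cite{ZTZ}. Here the given subsolution is smoothed, and the value function plays no part in the comparison. The linearization identity is standard \cite{EPQ,QS}, and our proof of the DPP is a condensed form of the usual one \cite{Peng,HJ,LMT}. Our contribution is the combination of these ideas in Section~\ref{sec:uniq}.

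Section~\ref{sec:pre} lists the standard facts that we use. Section~\ref{sec:dpp} sets up the control problem and proves the DPP. Existence is proved in Section~\ref{sec:exist} and uniqueness in Section~\ref{sec:uniq}.

\section{Notations and Preliminaries}\label{sec:pre}

Fix $T>0$ and a nonempty compact subset $U$ of a Euclidean space. We put
\[
\chi(x)=1+|x|^2,\qquad x\in\R^n .
\]
Growth conditions are upper bounds in $x$, uniform in time and in the control. The unnumbered constant $C$ may change at each occurrence.

\subsection{Teugels martingales}

Let $L$ be a nondeterministic real L\'evy process whose L\'evy measure satisfies $\int_{|\zeta|\ge1}e^{\lambda_0|\zeta|}\nu(d\zeta)<\infty$ for some $\lambda_0>0$. Let $(\cF_t)$ be its augmented filtration and $\E_t=\E[\,\cdot\,|\cF_t]$. We write
\[
L_t=m_1t+\sigma B_t+\int_0^t\!\!\int_\R\zeta\,\tilde N(ds,d\zeta),
\qquad \mu(d\zeta)=\sigma^2\delta_0(d\zeta)+\zeta^2\nu(d\zeta),
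\]
where $B$ is a Brownian motion and $\tilde N$ is the compensated jump measure. The finite measure $\mu$ has an exponential moment, so its orthonormal polynomials $q_0\equiv a_{11},q_1,\dots$ form a basis of $L^2(\mu)$. (If $\mu$ has finite support, the list is finite and $\ell^2$ below is finite-dimensional.) With $p_k(\zeta)=\zeta q_{k-1}(\zeta)$, the Teugels martingales \cite{NS1} are
\[
H^{(k)}_t=\sigma q_{k-1}(0)B_t+\int_0^t\!\!\int_\R p_k(\zeta)\,\tilde N(ds,d\zeta),
\qquad \langle H^{(j)},H^{(k)}\rangle_t=\delta_{jk}t .
\]
We identify $z\in\ell^2$ with the function $z(\cdot)=\sum_kz^{(k)}q_{k-1}\in L^2(\mu)$. For predictable square-integrable $Z$,
\begin{equation}\label{eq:ZdH}
Z_s\,dH_s:=\sum_kZ^{(k)}_s\,dH^{(k)}_s=\sigma Z_s(0)\,dB_s+\int_\R\zeta Z_s(\zeta)\,\tilde N(ds,d\zeta),
\end{equation}
because both sides define isometries and they agree on finite sums.

\subsection{Well-posedness of SDEs and BSDEs}

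Let $\mathcal S^2$ be the space of adapted c\`adl\`ag processes with square-integrable supremum. Let $\mathcal H^2$ and $\mathcal P^2$ be the spaces of progressive and of predictable processes in $L^2(dt\otimes d\mathbb P)$. Besides It\^o calculus we use two standard facts.

Let $F(s,\omega,x)$ be predictable, and Lipschitz and of linear growth in $x$ uniformly in $(s,\omega)$. Then $dX_s=F(s,X_{s-})\,dL_s$, $X_t=\xi\in L^2(\cF_t)$, has a unique solution $X^\xi\in\mathcal S^2$, and for $p\ge2$
\begin{equation}\label{eq:sde}
\begin{gathered}
\E_t\sup_s|X^\xi_s|^p\le C_p(1+|\xi|^p),\qquad
\E_t\sup_s|X^\xi_s-X^{\xi'}_s|^2\le C|\xi-\xi'|^2,\\
\E_t|X^\xi_s-\xi|^2\le C\chi(\xi)(s-t).
\end{gathered}
\end{equation}
These follow from the inequalities of Kunita and Gronwall; see \cite[Chapters 4 and 6]{Ap}.

Let $f(s,\omega,y,z)$ be progressive and uniformly Lipschitz in $(y,z)\in\R\times\ell^2$, with $f(\cdot,0,0)\in\mathcal H^2$. Then $dY_s=-f(s,Y_s,Z_s)\,ds+Z_s\,dH_s$ has a unique solution in $\mathcal S^2\times\mathcal P^2$ for each square-integrable terminal value \cite{NS2,BEE}.

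\section{DPP for the Controlled Forward--Backward System}\label{sec:dpp}

\subsection{Problem formulation and a linearization identity}

Let $\cU$ be the set of predictable $U$-valued processes. For $u\in\cU$ and $\xi\in L^2(\cF_t;\R^n)$ consider
\begin{equation}\label{eq:sys}
\begin{cases}
dX_s=F(s,X_{s-},u_s)\,dL_s, & X_t=\xi,\\
dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+Z_s\,dH_s, & Y_T=\phi(X_T).
\end{cases}
\end{equation}
The cost and the value function are
\[
J(t,\xi;u)=Y_t,\qquad W(t,x)=\essinf_{u\in\cU}J(t,x;u).
\]
The following assumption is in force from now on.

\begin{ass}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The maps $F:[0,T]\times\R^n\times U\to\R^n$, $f:[0,T]\times\R^n\times\R\times\ell^2\times U\to\R$ and $\phi:\R^n\to\R$ are continuous, and $K$-Lipschitz in each of $x,y,z$.
\item[(ii)] We have $f(t,x,y,z,u)=f^1(t,x,y,u)+\langle\gamma_{t,u},z\rangle$, where for every $(t,u)$
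\begin{equation}\label{eq:pos}
1+\zeta\gamma_{t,u}(\zeta)\ge0\qquad\text{for $\nu$-a.e. }\zeta .
\end{equation}
\end{itemize}
\end{ass}

By (i) the coefficients have linear growth, so \eqref{eq:sys} is well posed. Moreover $\|\gamma_{t,u}\|\le K$, and $(t,u)\mapsto\gamma_{t,u}$ is weakly continuous.

\begin{rmk}
Assumption 3.1 of \cite{LMT} implies ours. There too $f$ is a deterministic function, affine in $z$. Its slope, although written as a predictable process, is therefore deterministic. It cannot depend on $(x,y)$, since the Lipschitz constant in $(x,y)$ is uniform in $z$. The jump condition in \cite{LMT} is $\sum_k\gamma^{(k)}_{t,u}\Delta H^{(k)}_t>-1$. By \eqref{eq:ZdH} and the compensation formula it gives \eqref{eq:pos} for each $u$ and almost every $t$. Condition \eqref{eq:pos} defines a closed convex, hence weakly closed, subset of $L^2(\mu)$, so it then holds for every $t$.
\end{rmk}

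\begin{lem}\label{lem:lin}
Let $(Y,Z)$ solve the backward equation of \eqref{eq:sys} on $[t,r]$ with any terminal value in $L^2(\cF_r)$. Let $(Y',Z')\in\mathcal S^2\times\mathcal P^2$ satisfy $dY'_s=-\beta_s\,ds+Z'_s\,dH_s$ with $\beta\in\mathcal H^2$, and put $R_s=f(s,X_s,Y'_s,Z'_s,u_s)-\beta_s$. Then
\begin{equation}\label{eq:lin}
Y_t-Y'_t=\E_t\Big[\Gamma_r(Y_r-Y'_r)+\int_t^r\Gamma_sR_s\,ds\Big]
\end{equation}
for a process $\Gamma\ge0$ with $\E_t|\Gamma_s-1|^2\le C(s-t)$, where $C$ depends only on $K$ and $T$.
\end{lem}

\begin{proof}
Write $f^1(s,X_s,Y_s,u_s)-f^1(s,X_s,Y'_s,u_s)=\alpha_s(Y_s-Y'_s)$ with $|\alpha|\le K$, and let
\[
d\Gamma_s=\Gamma_{s-}(\alpha_s\,ds+\gamma_{s,u_s}\,dH_s),\qquad\Gamma_t=1 .
\]
By \eqref{eq:ZdH} and \eqref{eq:pos} the driving process has jumps $\ge-1$, so $\Gamma\ge0$. The coefficients are bounded, so the inequalities of Doob and Gronwall give $\Gamma\in\mathcal S^2$ and the stated bound. By the product rule, $\Gamma_s(Y_s-Y'_s)+\int_t^s\Gamma_\tau R_\tau\,d\tau$ is a local martingale. Its supremum is integrable, so it is a martingale.
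\end{proof}

In particular $Y_t$ is nondecreasing in the terminal value. Taking for $Y'$ first $0$ and then the solution started from $\xi'$, we get from \eqref{eq:sde} and the Cauchy--Schwarz inequality
\begin{equation}\label{eq:J}
|J(t,\xi;u)|\le C(1+|\xi|),\qquad|J(t,\xi;u)-J(t,\xi';u)|\le C|\xi-\xi'|\qquad\text{a.s.}
\end{equation}
The cost is also continuous in the control. Indeed, if $u^m\to u$ in $dt\otimes d\mathbb P$-measure, then Gronwall's inequality and dominated convergence give
\[
\E\sup_s|X^m_s-X_s|^2\le C\,\E\int_t^T|F(s,X_s,u^m_s)-F(s,X_s,u_s)|^2ds\to0 .
\]
Hence $f(\cdot,X^m,Y,Z,u^m)-f(\cdot,X,Y,Z,u)\to0$ in $\mathcal H^2$, and \eqref{eq:lin} shows that $J(t,\xi;u^m)\to J(t,\xi;u)$ in $L^2$.

\subsection{The dynamic programming principle}

Let $\cU^t$ consist of the controls that are predictable on $(t,T]$ for the augmented filtration $(\cF^t_s)$ of $(L_s-L_t)_{s\ge t}$. For $v\in\cU^t$ and a continuous $\psi$ of polynomial growth, let $G^v_{t,r}\psi(x)$ be the value $Y_t$ in \eqref{eq:sys} when $\xi=x$, the control is $v$, and the terminal condition is replaced by $Y_r=\psi(X_r)$. This system can be solved in $(\cF^t_s)$, so $G^v_{t,r}\psi(x)$ and $J(t,x;v)$ are deterministic.

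\begin{prop}\label{prop:W}
We have $W(t,x)=\inf_{v\in\cU^t}J(t,x;v)$. If $\xi\in L^2(\cF_t;\R^n)$, then $J(t,\xi;u)\ge W(t,\xi)$ a.s.\ for all $u\in\cU$, and for each $\varepsilon>0$ some $u\in\cU$ satisfies $J(t,\xi;u)\le W(t,\xi)+\varepsilon$ a.s.
\end{prop}

\begin{proof}
Call the infimum $W^0(t,x)$. It is Lipschitz in $x$ by \eqref{eq:J}. It suffices to prove the two inequalities for $W^0$, since with $\xi=x$ they give $W=W^0$.

Suppose that $(\xi,u)=\sum_i\mathbf 1_{E_i}(x_i,v^i)$ for a countable $\cF_t$-partition $(E_i)$ and $v^i\in\cU^t$. Uniqueness in \eqref{eq:sys} gives
\begin{equation}\label{eq:paste}
J(t,\xi;u)=\sum_i\mathbf 1_{E_i}J(t,x_i;v^i)\ge W^0(t,\xi).
\end{equation}
Since $\cF_s=\cF_t\vee\cF^t_s$, the predictable $\sigma$-field on $(t,T]$ is generated by $\cF_t$ and the $(\cF^t_s)$-predictable sets. Approximate a control by a finitely valued one, and the level sets of the latter by sets of the generating algebra. This shows that such pairs $(\xi,u)$ are dense, for $L^2$ convergence of $\xi$ and convergence in measure of $u$. The first inequality follows by continuity.

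For the second, divide $\R^n$ into countably many Borel sets $O_i$ of diameter at most $\varepsilon$. Choose $x_i\in O_i$ and $v^i\in\cU^t$ with $J(t,x_i;v^i)\le W^0(t,x_i)+\varepsilon$. By \eqref{eq:J} and the identity in \eqref{eq:paste}, the control $u=\sum_i\mathbf 1_{\{\xi\in O_i\}}v^i$ on $(t,T]$ satisfies $J(t,\xi;u)\le W^0(t,\xi)+C\varepsilon$.
\end{proof}

\begin{thm}\label{thm:dpp}
Under Assumption~\ref{ass}, $W$ is continuous and of linear growth, and
\begin{equation}\label{eq:dpp}
W(t,x)=\inf_{v\in\cU^t}G^v_{t,r}[W(r,\cdot)](x),\qquad 0\le t<r\le T .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:J}, $W$ has linear growth and is Lipschitz in $x$ uniformly in $t$. For $v\in\cU^t$ the solution of \eqref{eq:sys} satisfies $Y_r=J(r,X_r;v)\ge W(r,X_r)$, and monotonicity gives ``$\ge$'' in \eqref{eq:dpp}. Now continue $v$ after time $r$ by a control that is $\varepsilon$-optimal for $(r,X_r)$ in the sense of Proposition~\ref{prop:W}. For the resulting $u$, \eqref{eq:lin} gives
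\[
W(t,x)\le J(t,x;u)\le G^v_{t,r}[W(r,\cdot)](x)+C\varepsilon ,
\]
which proves ``$\le$''. Finally, \eqref{eq:dpp}, \eqref{eq:sde} and \eqref{eq:lin} with the constant process $Y'=W(r,x)$ yield $|W(t,x)-W(r,x)|\le C(1+|x|)\sqrt{r-t}$.
\end{proof}

\section{The Existence of Viscosity Solutions}\label{sec:exist}

The HJB equation of \cite{LMT} is
\begin{equation}\label{eq:hjb}
\partial_tW+\inf_{u\in U}\Big\{\mathcal L^uW+f\big(t,x,W,(\mathcal L^{u,(k)}W)_{k\ge1},u\big)\Big\}=0,\qquad W(T,\cdot)=\phi .
\end{equation}
Here, with $\theta(\zeta)=\varphi(t,x+\zeta F(t,x,u))$,
\begin{align}
\mathcal L^u\varphi(t,x)&=\Lambda^0\theta:=m_1\theta'(0)+\tfrac12\sigma^2\theta''(0)+\int_\R[\theta(\zeta)-\theta(0)-\zeta\theta'(0)]\,\nu(d\zeta),\notag\\
\mathcal L^{u,(k)}\varphi(t,x)&=\frac{\delta_{k1}}{a_{11}}\,\theta'(0)+\int_\R[\theta(\zeta)-\theta(0)-\zeta\theta'(0)]\,p_k(\zeta)\,\nu(d\zeta).\label{eq:Lk}
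\end{align}

\begin{defn}\label{def}
A test function is a $\varphi\in C^{1,2}([0,T]\times\R^n)$ of quadratic growth. A continuous function $w$ is a \emph{viscosity subsolution} of \eqref{eq:hjb} if $w(T,\cdot)\le\phi$ and if the left side of \eqref{eq:hjb}, evaluated on $\varphi$ at $(t,x)$, is $\ge0$ whenever $t<T$ and $\varphi$ is a test function with $\varphi\ge w$ and $\varphi(t,x)=w(t,x)$. A \emph{viscosity supersolution} is defined by $w(T,\cdot)\ge\phi$, ``$\le0$'' and $\varphi\le w$. A \emph{viscosity solution} is both.
\end{defn}

\begin{rmk}\label{rmk:global}
Definition 4.1 of \cite{LMT} speaks of local extrema of $w-\varphi$, but the existence proof there starts from $\varphi\ge W$ on the whole space. The global reading is necessary. Let $L$ be a standard Poisson process, $n=1$, $F=1$ and $f=\phi=0$, so that $W=0$. If $\varphi=\varphi(x)$ vanishes near $0$ and $\varphi(1)=-1$, then $W-\varphi$ has a local maximum at $0$, yet $\mathcal L^u\varphi(0)=-1$. A sub- or supersolution in the local sense is also one in ours, so the comparison theorem below covers both readings.
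\end{rmk}

\begin{thm}\label{thm:exist}
Under Assumption~\ref{ass}, $W$ is a viscosity solution of \eqref{eq:hjb}.
\end{thm}

We first sum the Teugels series. For $\theta\in C^2(\R)$ of polynomial growth let $Q\theta(\zeta)=(\theta(\zeta)-\theta(0))/\zeta$, with $Q\theta(0)=\theta'(0)$. Split $Q\theta$ as $\theta'(0)+(Q\theta-\theta'(0))$ and use $1=q_0/a_{11}$. This shows that the right side of \eqref{eq:Lk} equals $\langle Q\theta,q_{k-1}\rangle_{L^2(\mu)}$. Thus the sequence $(\mathcal L^{u,(k)}\varphi)_k$ is the function $Q\theta$. Define
\[
\Lambda_{t,u}\theta=\Lambda^0\theta+\langle\gamma_{t,u},Q\theta\rangle,\qquad
A_{t,u}\psi(x)=\Lambda_{t,u}\big[\psi(x+\zeta F(t,x,u))\big],
\]
where $\Lambda_{t,u}$ always acts on the variable $\zeta$. It is linear and vanishes on constants. Equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:bellman}
\partial_tW+\inf_{u\in U}\big\{A_{t,u}W+f^1(t,x,W,u)\big\}=0 .
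\end{equation}

\begin{lem}\label{lem:op}
\leavevmode
\begin{itemize}
\item[(a)] If $\theta$ has a global minimum at $0$, then $\Lambda_{t,u}\theta\ge0$.
\item[(b)] $\big|\Lambda_{t,u}[\,|x+\zeta a|^2\,]\big|\le C(|x|^2+|a|^2)$ for $x,a\in\R^n$. In particular $|A_{t,u}\chi|\le C_\chi\chi$ for a constant $C_\chi$.
\item[(c)] If $\varphi,D_x\varphi,D_x^2\varphi$ are continuous and $\varphi$ has polynomial growth, then $\Lambda_{t,u}[\varphi(s,x+\zeta a)]$ is continuous in $(t,u,s,x,a)$.
\end{itemize}
\end{lem}

\begin{proof}
In (a) we have $\theta'(0)=0$, so by \eqref{eq:pos}
\[
\Lambda_{t,u}\theta=\tfrac12\sigma^2\theta''(0)+\int_\R[\theta(\zeta)-\theta(0)]\,(1+\zeta\gamma_{t,u}(\zeta))\,\nu(d\zeta)\ge0 .
\]
For (b), expand the square and note that $\Lambda_{t,u}[\zeta]$ and $\Lambda_{t,u}[\zeta^2]$ are bounded. In (c), Taylor's formula and dominated convergence show that $\Lambda^0\theta\in\R$ and $Q\theta\in L^2(\mu)$ depend continuously on $(s,x,a)$. It remains to recall that $\gamma$ is bounded and weakly continuous.
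\end{proof}

\begin{lem}\label{lem:ito}
Let $\varphi\in C^{1,2}$ and its derivatives have polynomial growth, and put $\mathcal R(s,x,u)=(\partial_t\varphi+A_{s,u}\varphi)(s,x)+f^1(s,x,\varphi(s,x),u)$. For $v\in\cU^t$, with $\Gamma$ as in Lemma~\ref{lem:lin},
\[
G^v_{t,r}[\varphi(r,\cdot)](x)-\varphi(t,x)=\E\int_t^r\Gamma_s\mathcal R(s,X_s,v_s)\,ds .
\]
\end{lem}

\begin{proof}
By It\^o's formula and \eqref{eq:ZdH}, the process $Y'_s=\varphi(s,X_s)$ satisfies
\[
dY'_s=(\partial_t\varphi+\mathcal L^{v_s}\varphi)(s,X_s)\,ds+Z'_s\,dH_s,\qquad Z'_s=Q\big[\varphi(s,X_{s-}+\zeta F(s,X_{s-},v_s))\big].
\]
All terms are square integrable by \eqref{eq:sde}, so Lemma~\ref{lem:lin} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Clearly $W(T,\cdot)=\phi$. Let a test function $\varphi$ touch $W$ from above (resp.\ below) at $(t,x)$, $t<T$.

We may assume that the derivatives of $\varphi$ have polynomial growth. Indeed, let $C\chi\ge|W|$, and let $\kappa$ be a smooth compactly supported cutoff equal to $1$ on the ball of radius $N$. For large $N$ the function $\kappa\varphi\pm(1-\kappa)C\chi$ has this property and touches $W$ in the same way. For some $c>0$ the replacement changes $A_{t,u}\varphi(t,x)$ by at most $C\int_{|\zeta|>cN}(1+|\zeta\gamma_{t,u}(\zeta)|)\,\mu(d\zeta)$. By the Cauchy--Schwarz inequality this tends to $0$ uniformly in $u$.

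Now $\mathcal R$ is continuous and of polynomial growth. By \eqref{eq:sde} and the bound on $\Gamma-1$, we have $\E|\Gamma_s\mathcal R(s,X_s,v_s)-\mathcal R(t,x,v_s)|\to0$ as $s\downarrow t$, uniformly in $v$. Constant controls are admissible, so Lemma~\ref{lem:ito} gives
\[
\inf_{v\in\cU^t}G^v_{t,r}[\varphi(r,\cdot)](x)-\varphi(t,x)=(r-t)\min_{u\in U}\mathcal R(t,x,u)+o(r-t).
\]
By \eqref{eq:dpp} and monotonicity, the left side is $\ge0$ (resp.\ $\le0$). Divide by $r-t$ and let $r\downarrow t$.
\end{proof}

\section{The Uniqueness of Viscosity Solutions}\label{sec:uniq}

We need two preparations. The first replaces uniform continuity on an unbounded domain.

\begin{lem}\label{lem:mod}
Let $S$ be a compact metric space, let $h:S\times\R^n\to\R$ be continuous and of linear growth, and let $\eta>0$. For all small $\delta>0$,
\[
|h(s,y)-h(s,x)|\le\eta\chi(x)+\frac{|x-y|^2}{2\delta},\qquad s\in S,\ x,y\in\R^n .
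\]
\end{lem}

\begin{proof}
The left side is at most $C(1+|x|+|x-y|)$, which is below $\eta\chi(x)+|x-y|^2$ outside a compact set of pairs $(x,y)$. On that set the left side is bounded, and it is below $\eta$ when $|x-y|$ is small.
\end{proof}

The second is Kolmogorov's equation for frozen coefficients. Fix $x_0\in\R^n$ and $u\in U$, and put
\[
\bar A_s\psi(x)=\Lambda_{s,u}\big[\psi(x+\zeta F(s,x_0,u))\big],\qquad
P_{t,r}\psi(x)=\E\Big[\Gamma_{t,r}\,\psi\Big(x+\int_t^rF(s,x_0,u)\,dL_s\Big)\Big].
\]
Here $\Gamma_{t,\cdot}$ is the stochastic exponential of $\int_t^\cdot\gamma_{s,u}\,dH_s$, a nonnegative square-integrable martingale. Thus $P_{t,r}$ is convolution with a probability measure. By \eqref{eq:sde} and the Cauchy--Schwarz inequality, these measures have bounded moments of every order and tend to $\delta_0$ as $r-t\to0$.

\begin{lem}\label{lem:frozen}
Let $\psi$ be smooth, with all derivatives of polynomial growth. Then
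\begin{equation}\label{eq:dynkin}
P_{t,r}\psi=\psi+\int_t^rP_{t,s}\bar A_s\psi\,ds .
\end{equation}
If $e(s,x)$ is a polynomial in $x$ with coefficients continuous in $s$, then
\begin{equation}\label{eq:Psi}
\Psi(t,\cdot)=P_{t,r}\psi+\int_t^rP_{t,s}e(s,\cdot)\,ds
\end{equation}
belongs to $C^{1,2}([0,r]\times\R^n)$ and solves $\partial_t\Psi+\bar A_t\Psi+e=0$, $\Psi(r,\cdot)=\psi$.
\end{lem}

\begin{proof}
For the system with coefficient $F(s,x_0,u)$ and $f^1=0$, \eqref{eq:lin} with $Y'=0$ gives $G^u_{t,r}=P_{t,r}$. So \eqref{eq:dynkin} is a case of Lemma~\ref{lem:ito}. Independence of increments gives $P_{t,r}=P_{t,t'}P_{t',r}$ for $t<t'\le r$, whence
\[
P_{t,r}\psi-P_{t',r}\psi=\int_t^{t'}P_{t,s}\bar A_sP_{t',r}\psi\,ds .
\]
The operators $P_{t,r}$ commute with $D_x$. This identity and \eqref{eq:dynkin} therefore show that $P_{t,r}\psi(x)$ and its space derivatives are continuous in $(t,r,x)$. Dividing by $t'-t$ and using Lemma~\ref{lem:op}(c), we get $\partial_tP_{t,r}\psi=-\bar A_tP_{t,r}\psi$. Apply this also to the monomials of $e$ and differentiate \eqref{eq:Psi}.
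\end{proof}

We can now state the main result.

\begin{thm}\label{thm:comp}
Let Assumption~\ref{ass} hold. Let $W_1$ be a viscosity subsolution and $W_2$ a viscosity supersolution of \eqref{eq:hjb}, both continuous and of linear growth. Then $W_1\le W_2$ on $[0,T]\times\R^n$. Consequently the value function $W$ is the unique continuous viscosity solution of linear growth.
\end{thm}

The proof rests on the next lemma, in which
\[
\partial_t^+V(t,x)=\liminf_{r\downarrow t}\frac{V(r,x)-V(t,x)}{r-t},\qquad h(t,x,u)=f^1(t,x,W_1(t,x),u).
\]

\begin{lem}[Smoothing]\label{lem:smooth}
There is a constant $C_0$ such that for every $\eta\in(0,1)$ there is a function $V$ of linear growth, with $V,D_xV,D_x^2V$ continuous on $[0,T]\times\R^n$, satisfying $|V-W_1|\le C_0\eta\chi$ and
\begin{equation}\label{eq:Vsub}
\partial^+_tV(t,x)+A_{t,u}V(t,x)+h(t,x,u)\ge-C_0\eta\chi(x),\qquad t<T,\ x\in\R^n,\ u\in U .
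\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: Construction.} Choose $\delta\in(0,1)$ so that Lemma~\ref{lem:mod} holds for both $W_1$ and $h$. Let $\rho$ be a smooth probability density supported in $\{|x|^2\le\eta\delta\}$, and set
\[
g(t,x)=\max_{y\in\R^n}\Big\{W_1(t,y)-\frac{|x-y|^2}{\delta}\Big\},\qquad V(t,\cdot)=\rho*g(t,\cdot).
\]
The function $g$ is continuous and of linear growth. So are $V$ and all its space derivatives. Lemma~\ref{lem:mod} gives $0\le g-W_1\le\eta\chi$, and then $|V-W_1|\le5\eta\chi$. A maximizer $y$ in $g(t,x)$ satisfies $|x-y|^2/\delta\le W_1(t,y)-W_1(t,x)$, so the same lemma gives
\begin{equation}\label{eq:close}
|x-y|^2/\delta\le2\eta\chi(x).
\end{equation}

\emph{Step 2: Comparison with the frozen equation.} Fix $x_0$ and $u$, with $\bar A$ and $P$ as above, and put
\[
e(s,x)=h(s,x_0,u)+C_1\Big(\eta\chi(x_0)+\frac{|x-x_0|^2}{\delta}\Big).
\]
We claim that for a constant $C_1$ depending only on $K$ and the law of $L$,
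\begin{equation}\label{eq:mean}
g(t,\cdot)\le P_{t,r}g(r,\cdot)+\int_t^rP_{t,s}e(s,\cdot)\,ds,\qquad0\le t<r\le T .
\end{equation}

Fix $r$ and $\varepsilon>0$. By Lemma~\ref{lem:mod}, a fine enough mollification of $g(r,\cdot)$ differs from it by at most $\varepsilon\chi$. Let $\psi$ be this mollification plus $\varepsilon\chi$, so that $0\le\psi-g(r,\cdot)\le2\varepsilon\chi$, and define $\Psi$ by \eqref{eq:Psi}. It suffices to prove $g\le\Psi$ and let $\varepsilon\to0$.

Suppose that this fails. The function $\Psi$ has quadratic growth and exceeds $\varepsilon|x|^2/2$ for large $|x|$. Hence
\[
W_1(s,y)-\Psi(s,x)-|x-y|^2/\delta
\]
attains a positive maximum $M$ over $[0,r]\times\R^n\times\R^n$ at some $(\bar s,\bar x,\bar y)$. We have $\bar s<r$ because $\psi\ge g(r,\cdot)$. Put
\[
a=F(\bar s,x_0,u),\qquad b=F(\bar s,\bar y,u),\qquad
\theta(\zeta)=\Psi(\bar s,\bar x+\zeta a)+\frac{|\bar x-\bar y+\zeta(a-b)|^2}{\delta}.
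\]
If $b\ne0$, choose an affine map $\ell:\R^n\to\R^n$ with $\ell(\bar y+\zeta b)=\bar x+\zeta a$ for all $\zeta$. If $b=0$, let $\ell\equiv\bar x$. Then
\[
\varphi(s,y)=M+\Psi(s,\ell(y))+|\ell(y)-y|^2/\delta
\]
has quadratic growth, lies above $W_1$ on $[0,r]\times\R^n$, and equals $W_1$ at $(\bar s,\bar y)$. Joining it to a large multiple of $\chi$ by a time cutoff between $\bar s$ and $r$ makes it a test function on $[0,T]\times\R^n$.

If $b\neq0$, then $A_{\bar s,u}\varphi(\bar s,\bar y)=\Lambda_{\bar s,u}\theta$. If $b=0$, then $\theta$ is minimal at $0$, by maximality in $x$ alone, so $A_{\bar s,u}\varphi(\bar s,\bar y)=0\le\Lambda_{\bar s,u}\theta$ by Lemma~\ref{lem:op}(a). The subsolution inequality for \eqref{eq:bellman} holds for every control value, so in both cases
\[
\partial_t\Psi(\bar s,\bar x)+\Lambda_{\bar s,u}\theta+h(\bar s,\bar y,u)\ge0 .
\]
Insert $\partial_t\Psi+\bar A_t\Psi=-e$, and use Lemma~\ref{lem:op}(b) with $|a-b|\le K|x_0-\bar y|$. This gives
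\[
e(\bar s,\bar x)\le h(\bar s,\bar y,u)+C\,\frac{|\bar x-\bar y|^2+|x_0-\bar y|^2}{\delta}
\le h(\bar s,x_0,u)+C_2\Big(\eta\chi(x_0)+\frac{|\bar x-x_0|^2}{\delta}\Big).
\]
The last step uses Lemma~\ref{lem:mod} for $h$, the bound $|x_0-\bar y|^2\le2|\bar x-\bar y|^2+2|\bar x-x_0|^2$, and \eqref{eq:close} in the form
\[
|\bar x-\bar y|^2/\delta\le2\eta\chi(\bar x)\le4\eta\chi(x_0)+4|\bar x-x_0|^2/\delta .
\]
The constant $C_2$ depends only on $K$ and the law of $L$. With $C_1=C_2+1$ we have a contradiction, and \eqref{eq:mean} is proved.

\emph{Step 3: Mollification.} Convolve \eqref{eq:mean} with $\rho$, which commutes with $P$. Evaluate at $x_0$ and apply \eqref{eq:dynkin} to $V(r,\cdot)$:
\[
V(t,x_0)\le V(r,x_0)+\int_t^rP_{t,s}\big[\bar A_sV(r,\cdot)+\rho*e(s,\cdot)\big](x_0)\,ds .
\]
As $r\downarrow t$, the integrand tends uniformly to $\bar A_tV(t,x_0)+(\rho*e)(t,x_0)$. The first term equals $A_{t,u}V(t,x_0)$. By the choice of $\rho$, the second is at most $h(t,x_0,u)+2C_1\eta\chi(x_0)$. Dividing by $r-t$ gives \eqref{eq:Vsub} at $(t,x_0,u)$ with $C_0=\max(5,2C_1)$. Since $V$ does not depend on $(x_0,u)$, the lemma follows.
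\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\omega(t,x)=e^{\lambda(T-t)}\chi(x)$ with $\lambda=C_\chi+2K+2$. Take $V$ from Lemma~\ref{lem:smooth} and put $c=\sup\,(V-W_2)/\omega$. We show that $c\le C_0\eta$. Then $W_1-W_2\le2C_0\eta\,\omega$, and $\eta\to0$ gives $W_1\le W_2$.

Suppose that $c>C_0\eta$. Since $V-W_2$ has linear growth, the supremum is attained. Since $V$ need not be differentiable in time, we let $(s_j,t_j,x_j)$, $j\ge1$, maximize
\[
V(s,x)-W_2(t,x)-c\,\omega(t,x)-j(s-t)^2
\]
over $[0,T]^2\times\R^n$. The maximum is nonnegative, so $x_j$ and $j(s_j-t_j)^2$ are bounded. Along a subsequence, $(s_j,t_j,x_j)\to(\hat t,\hat t,\hat x)$, and $V-W_2=c\,\omega$ at $(\hat t,\hat x)$. At time $T$ we have $V-W_2\le V-W_1\le C_0\eta\chi<c\,\omega$. Hence $\hat t<T$, and $s_j,t_j<T$ for large $j$.

Up to an additive constant, $(t,x)\mapsto V(s_j,x)-c\,\omega(t,x)-j(s_j-t)^2$ is a test function touching $W_2$ from below at $(t_j,x_j)$. So there is $u_j\in U$ with
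\[
2j(s_j-t_j)+(\lambda-C_\chi)\,c\,\omega(t_j,x_j)+A_{t_j,u_j}[V(s_j,\cdot)](x_j)+f^1\big(t_j,x_j,W_2(t_j,x_j),u_j\big)\le0 .
\]
Maximality in $s$ gives $\partial_t^+V(s_j,x_j)\le2j(s_j-t_j)$, so by \eqref{eq:Vsub}
\[
2j(s_j-t_j)+A_{s_j,u_j}[V(s_j,\cdot)](x_j)+f^1\big(s_j,x_j,W_1(s_j,x_j),u_j\big)\ge-C_0\eta\chi(x_j).
\]
Subtract, and pass to the limit along a subsequence on which $u_j$ converges. The terms containing $V$ cancel by Lemma~\ref{lem:op}(c). At $(\hat t,\hat x)$ we have $C_0\eta\chi\le c\,\omega$ and $|W_1-W_2|\le2c\,\omega$, and therefore
\[
(\lambda-C_\chi)\,c\,\omega\le K|W_1-W_2|+C_0\eta\chi\le(2K+1)\,c\,\omega .
\]
This contradicts the choice of $\lambda$ and proves the comparison. The last assertion follows from it and Theorems~\ref{thm:dpp} and~\ref{thm:exist}.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, and with test functions touching globally, the value function satisfies the DPP and is the unique continuous viscosity solution of \eqref{eq:hjb} of linear growth. The proof uses the basic theory of Lipschitz SDEs and BSDEs, It\^o's formula and two convolutions. It relies on the equation being an infimum of operators that are linear apart from the zeroth-order term, which is the setting of \cite{LMT}. We make no claim for Isaacs equations or for generators with a general nonlinear dependence on $z$.

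\end{document}
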